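# On the false discovery rates of a frequentist in high dimensions: Convex null hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a frequentist tests whether a $d$-dimensional normal mean lies in a convex set $K$, and the mean is drawn from a smooth prior that he does not know. Unless $K$ is a half-space, p-values and posterior probabilities can disagree badly. We show that nevertheless every $K$ has a valid, prior-free p-value that agrees on average with the posterior probability of $K$ to second order. The mean absolute difference is $O(n^{-1}\log 2k)$ if $K$ is given by $k$ linear inequalities, in any dimension, and $O(n^{-1}\sqrt d\,\log(2+d/n))$ for an arbitrary convex set. For polyhedra the p-value is that of the refined conditional chi-squared test of Cox and Shi. With the same nonasymptotic remainder, this test attains the Neyman–Pearson power envelope on average, and its Bayesian false discovery and false acceptance rates are explicit multiples of the prior surface area of $K$ divided by $\sqrt n$. No valid p-value can improve the order $\min(\log 2k,\sqrt d)/n$, even if the prior is known. Finally, we find the exact limit of the worst disagreement when $d$ is of order $n^2$. Beyond that dimension there are convex hypotheses that a Bayesian decides consistently, but against which no level $\alpha$ test has limiting average power above $\alpha$.

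## 1. Introduction

Sorić [19] wanted to know what fraction of the discoveries announced at a conventional significance level are false, and Benjamini and Hochberg [3] turned this fraction into an error rate that can be controlled. A related worry had already surfaced in the foundations of testing. Berger and Sellke [4] found that the p-value of a point null can be far below its posterior probability, whereas Casella and Berger [7] found that for a one-sided null the two can be reconciled. DasGupta and Zhang [9] connected these discussions. They drew a scalar parameter from a smooth prior, let a frequentist test a one-sided hypothesis, and expanded the probability that a rejected null is true. This probability turned out to be small already at modest sample sizes. They left the multivariate problem open.

The natural multivariate version of a one-sided null is a convex set. Moment inequalities, order restrictions and shape constraints are of this form, and they often involve more inequalities than observations. What is known here is discouraging. For the quadrant there is no nontrivial unbiased test [16]. For an orthant the p-value can be near one while the posterior probability is near zero [13], and the worst-case detectable distance is $\sqrt{d/n}$ up to logarithms [5]. Our purpose is to find out how much of the one-sided picture survives, and up to what dimension.

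Here is the setting. The mean of $n$ observations is $X\sim N(\theta,\sigma^2I_d)$, where $\sigma=n^{-1/2}$. Any known nonsingular covariance can be brought to this form. We test

$$H_0:\theta\in K\quad\text{vs}\quad H_1:\theta\notin K,$$

where $K\ne\mathbb R^d$ is closed and convex with nonempty interior. A *valid p-value* is a statistic $p\in[0,1]$, possibly randomized, with $P_\theta(p\le u)\le u$ for all $u\in[0,1]$ and all $\theta\in K$. Let $\theta$ have prior $G$ with density $g$. The symbols $P$ and $E$ without subscripts refer to the joint law of the parameter and the data. Put

$$\lambda_0=G(K),\qquad \lambda=1-\lambda_0,\qquad \Pi=P(\theta\in K\mid X).$$

In the notation of [9], the joint error probabilities at level $\alpha\in(0,1)$ are

$$A_n=P(\theta\in K,\ p\le\alpha),\qquad \tilde A_n=P(\theta\notin K,\ p>\alpha),\tag{1}$$

and the false discovery and false acceptance rates are

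$$\delta_n=P(\theta\in K\mid p\le\alpha),\qquad \epsilon_n=P(\theta\notin K\mid p>\alpha).\tag{2}$$

The null will enter the leading terms through $\lambda$ and its prior surface area,

$$S=\lim_{t\downarrow0}\,t^{-1}G\{0<\operatorname{dist}(\theta,K)\le t\}.\tag{3}$$

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The letters $c,C$ denote positive absolute constants. The constant $C_\alpha$ depends only on $\alpha$ and is bounded on compact subsets of $(0,1)$.

To describe the results, take a standard normal or multivariate Cauchy prior, with $\lambda$ bounded away from 0 and 1. Let $K$ have $k$ facets, where $k=\infty$ is allowed. We show that one valid p-value, which depends only on $K$ and $n$, satisfies

$$E|p-\Pi|=O(\eta_n),\quad \delta_n=\frac{\phi(z_\alpha)-\alpha z_\alpha}{\lambda}\frac S{\sqrt n}+O(\eta_n),\quad \epsilon_n=\frac{\phi(z_\alpha)+(1-\alpha)z_\alpha}{1-\lambda}\frac S{\sqrt n}+O(\eta_n).\tag{4}$$

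Here $\eta_n\asymp n^{-1}\min\{\log2k,\sqrt d\log(2+d/n)\}$, and the constants do not depend on $K$, $d$ or $n$. Three conclusions emerge.

1. The reconciliation of Casella and Berger extends, on average, to all convex nulls, and it tolerates $e^{o(n)}$ inequalities.
2. Although there is in general no uniformly most powerful test, one test is almost as powerful on average as the power envelope, simultaneously for a large class of priors.
3. The agreement ends at $d\asymp n^2$. From there on, the requirement of level $\alpha$ can by itself defeat the frequentist in problems that are easy for a Bayesian.

Section 2 describes the p-value and earlier work. Section 3 treats polyhedra. Section 4 treats general convex sets and contains the lower bounds. The long calculation is in the Appendix. Edgeworth and Taylor expansions are of little use here, since $K$ may have corners at every scale. We instead decompose the sample space into normal rays and use a concavity property of the prior to show that the corners carry little mass.

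We treat only normal data with known covariance. One gap also remains in the rates: when both $\log k>\sqrt d$ and $n<d$, our prior-free upper bound and our lower bound differ by a factor of up to $\log(2+d/n)$.

## 2. Connection to Casella and Berger, Efron and Tibshirani, and Cox and Shi's work

For a half-space and a flat prior, $\Pi$ is exactly the usual p-value [7]. For a smooth boundary in a fixed dimension, Efron and Tibshirani [10] expressed the difference through the curvature of the boundary. Kaplan and Zhuo [12] showed that with several linear inequalities the flat-prior $\Pi$ is not a valid p-value. Pointwise agreement is therefore impossible, and we measure disagreement by $E|p-\Pi|$. This is the appropriate measure for false discoveries, because $A_n=E[\Pi;\,p\le\alpha]$. By the law of large numbers, $\delta_n$ is the limiting false discovery rate over many independent repetitions of the experiment [9, Section 2].

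For a polyhedron, the p-value that we need already exists. Let

$$K=\{x:\langle a_j,x\rangle\le b_j,\ 1\le j\le k\},\qquad |a_j|=1,$$

with no redundant inequality. Almost every $x$ has a unique nearest point $y\in\partial K$. Write $x=y+D\nu$, where $\nu$ is an outer unit normal at $y$ and $D=D(x)$ is the signed distance to the boundary, negative inside $K$. Let $r$ be the codimension of the face that has $y$ in its relative interior. For almost every $x\in K$ we have $r=1$. When $r=1$, let $\ell=\ell(y)\in(0,\infty]$ be the supremum of the radii of the balls in $K$ that touch the boundary at $y$.

In these coordinates Lebesgue measure is $t^{r-1}\,dt\,d\nu\,dy$, where $t$ is the value of $D$. The range of $t$ is $(0,\infty)$ if $r\ge2$ and $(-\ell,\infty)$ if $r=1$. Evaluating the coordinates at $X$, set

$$p=\frac{\bar\Phi(D/\sigma)}{\Phi(\ell/\sigma)}\quad\text{if } r=1,\qquad\qquad p=\bar F_r(D^2/\sigma^2)\quad\text{if } r\ge2,\tag{5}$$

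where $\bar F_r$ is the survival function of $\chi^2_r$.

For $\alpha<1/2$, rejecting when $p\le\alpha$ is the refined conditional chi-squared test of Cox and Shi [8]. Their test extends one given for cones by Al Mohamad, van Zwet, Cator and Goeman [1]. The next proposition is due to these authors, and we include its short proof.

**Proposition 1.** *The p-value (5) is valid.*

*Proof.* Given $(y,\nu)$, the density of $D$ on its range is proportional to
$$t^{r-1}\exp\{-t^2/(2\sigma^2)-t\langle y-\theta,\nu\rangle/\sigma^2\}.$$
If $\langle y-\theta,\nu\rangle=0$, then (5) is the conditional survival function evaluated at $D$, and so it is uniform. For $\theta\in K$ we have $\langle y-\theta,\nu\rangle\ge0$, which can only make $D$ stochastically smaller. $\square$

Cox and Shi also show that their test reduces to the one-sided test when all inequalities but one become infinitely slack. For a fixed polyhedron this suggests the leading terms in (4). The new content of (4) is the remainder, which is uniform over all shapes and dimensions.

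The bounds $S\le Cd^{1/4}$ and $S\le C\sqrt{\log2k}$ for the standard normal law are due to Ball [2] and to Nazarov (see [14]), respectively. Our use of normal rays in Step 1 of the Appendix, and of random polytopes in Section 4.2, follows Nazarov [18].

## 3. Polyhedral null hypotheses

Call the prior *regular* if it meets the following two conditions.

- **(P1)** $\theta=M+T\xi$, where $\xi\sim N(0,I_d)$ is independent of $(M,T)\in\mathbb R^d\times(0,\infty)$, and $\tau^{-2}:=E\,T^{-2}<\infty$.
- **(P2)** The mixture density $g$ is finite, and $g^{-1/(d+1)}$ is convex.

The number $1/\tau$ measures how spiky the prior is. Condition (P2) holds for all log-concave densities, and it also permits Cauchy tails. Define

$$\Lambda=\min\{\log2k,\sqrt d\},\qquad \eta_n=\frac1{n\lambda_0}\,E\left[\frac1{T^2}\min\Big\{\log2k,\ \sqrt d\,\log\Big(2+\frac d{nT^2}\Big)\Big\}\right].\tag{6}$$

Every normal prior with covariance at least $\tau^2I_d$ is regular, with $T=\tau$. So is every multivariate $t_m$ prior with $m\ge1$ and scale matrix at least $\tau^2I_d$, with $T^{-2}=\chi_m^2/(m\tau^2)$. For all of these priors, wherever they are centered,

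$$\eta_n\le\frac C{n\tau^2\lambda_0}\min\Big\{\log2k,\ \sqrt d\,\log\Big(2+\frac d{n\tau^2}\Big)\Big\}.\tag{7}$$

Let $\beta(\theta)=P_\theta(p\le\alpha)$. For $\theta\notin K$, the Neyman–Pearson lemma applied to the nearest null point shows that no level $\alpha$ test has power above
$$\beta^*(\theta)=\Phi\big(\sqrt n\,\operatorname{dist}(\theta,K)-z_\alpha\big).$$

**Theorem 1.** *Let $K$ be a polyhedron with at most $k$ facets, and let $p$ be given by (5). For every regular prior, $S=\int_{\partial K}g\le C\sqrt\Lambda/\tau$. Moreover, for every $n$ and $\alpha$,*

$$E|p-\Pi|\le C\eta_n,\tag{8}$$

$$\Big|A_n-[\phi(z_\alpha)-\alpha z_\alpha]\frac S{\sqrt n}\Big|+\Big|\tilde A_n-[\phi(z_\alpha)+(1-\alpha)z_\alpha]\frac S{\sqrt n}\Big|\le C_\alpha\eta_n,\tag{9}$$

$$0\le\int_{K^c}(\beta^*-\beta)\,dG\le C_\alpha\eta_n.\tag{10}$$

The proof is in the Appendix. To appreciate (8), note that (9) gives, for fixed $0<u<v<1$,
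$$P(u<p\le v)=(z_u-z_v)S/\sqrt n+O(\eta_n).$$
So whenever $\eta_n=o(S/\sqrt n)$, the p-value is close to $\Pi$ even conditionally on the rare event that the evidence is borderline.

**Corollary 1.** *Under the conditions of Theorem 1,*

$$\Big|\delta_n-\frac{\phi(z_\alpha)-\alpha z_\alpha}{\lambda}\frac S{\sqrt n}\Big|\le\frac{C_\alpha\eta_n}{\lambda^2},\qquad \Big|\epsilon_n-\frac{\phi(z_\alpha)+(1-\alpha)z_\alpha}{\lambda_0}\frac S{\sqrt n}\Big|\le\frac{C_\alpha\eta_n}{\lambda_0^2}.\tag{11}$$

*Proof.* We have $\delta_n=A_n/(\lambda+A_n-\tilde A_n)$. Adding $\tilde A_n$ to the numerator and the denominator increases this fraction, so $\delta_n\le(A_n+\tilde A_n)/\lambda$. Therefore
$$|\delta_n-A_n/\lambda|=\delta_n|\tilde A_n-A_n|/\lambda\le(A_n+\tilde A_n)^2/\lambda^2.$$
Since $A_n+\tilde A_n\le1$ and $S^2/n\le C\eta_n$, (9) gives $(A_n+\tilde A_n)^2\le C_\alpha\eta_n$. Now apply (9) to $A_n/\lambda$. The argument for $\epsilon_n$ is symmetric. $\square$

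### 3.1. Examples

**Example 1.** If $d=1$ and $K=(-\infty,\theta_0]$, then $S=g(\theta_0)$, and (11) returns the leading coefficients found in [9] for the normal mean.

**Example 2.** Let $d=k\to\infty$, $G=N(0,I_k)$ and $K=\{\max_j\theta_j\le a\}$, where $\Phi(a)^k=1/2$. Then $a\sim\sqrt{2\log k}$ and $S=k\phi(a)\Phi(a)^{k-1}\sim(a\log2)/2$. If $n/\log k\to\infty$ and $\alpha=0.05$, then to first order
$$\delta_n\approx0.020\sqrt{(\log k)/n},\qquad \epsilon_n\approx1.63\sqrt{(\log k)/n}.$$

The choice of test matters in this range. The Bonferroni test rejects when $\max_jX_j>a+\sigma z_{\alpha/k}$. Its rejection probability is at most $\exp\{-(1+o(1))\sigma a^2\}$, so it almost never rejects if $n=o(\log^2k)$. The classical likelihood ratio test compares $n\operatorname{dist}^2(X,K)$ with a cutoff near $k/2$. Since $E\operatorname{dist}^2(X,K)=O(1)$, it almost never rejects if $n=o(k)$.

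**Example 3.** The factor $1/\lambda_0$ in (6) is needed. Let $d=1$, $G=N(0,1)$ and $K=[-w,w]$ with $w=1/(4\sqrt{n+1})$. The density of $X$ under $\theta=0$ is at most $\sqrt{n+1}$ times its marginal density. Every valid p-value therefore has $Ep\ge0.5/\sqrt{n+1}$, while $E\Pi=\lambda_0\le0.2/\sqrt{n+1}$. Hence $E|p-\Pi|\ge c/(n\lambda_0)$. This is how the familiar conflict for sharp nulls appears in Theorem 1.

### 3.2. The frequentist loses almost nothing

By (10), no level $\alpha$ test can reduce $\tilde A_n$ by more than $C_\alpha\eta_n$, even if it is designed for the true prior. Giving up the level does not help much either.

**Corollary 2.** *Let an arbitrary test, which may depend on $G$, have joint error probabilities $A'$ and $\tilde A'$. Then*
$$(1-\alpha)A_n+\alpha\tilde A_n\le(1-\alpha)A'+\alpha\tilde A'+C\eta_n.$$

*Proof.* For a critical function $\varphi$, this weighted risk equals $\alpha\lambda+E[\varphi(\Pi-\alpha)]$. Since $(1\{p\le\alpha\}-\varphi)(p-\alpha)\le0$, the difference of the two risks is at most $E|p-\Pi|$. $\square$

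Two conclusions of [9] also carry over. First, false acceptances are the more common error. If $\lambda=1/2$ and $\alpha=0.05$, the leading term of $\epsilon_n$ is about 80 times that of $\delta_n$, whatever the shape of $K$. Second, we have $\delta_n\le\alpha$ as soon as $n\tau^2\ge C(\alpha,\lambda)\log2k$, in every dimension.

## 4. General convex case

### 4.1. Expansion of the two error rates

**Theorem 2.** *Let $K\neq\mathbb R^d$ be closed and convex with nonempty interior. There is a valid randomized p-value, depending only on $K$ and $n$, with the following property. For every regular prior, the limit (3) exists, $S\le Cd^{1/4}/\tau$, and (8)–(11) and Corollary 2 hold with $k=\infty$.*

*Proof.* Choose polyhedra $K_j\downarrow K$, and let $p_j$ be their p-values (5). Theorem 1 applies to each $K_j$, with a remainder no larger than the $\eta_n$ of $K$.

Pass to a subsequence along which $(X,p_j)$ converges in law under $\theta=0$. Define $p$ by the conditional distribution of the second coordinate given the first in the limit. Since the first marginal is fixed, the convergence is stable. That is,
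$$\int w(x)\psi(x,p_j(x))\,dx\to\int w(x)E[\psi(x,p)\mid X=x]\,dx$$
whenever $w$ is integrable and $\psi$ is bounded, measurable and continuous in its second argument.

For $\theta\in K$ it follows that $P_\theta(p<u)\le\liminf_jP_\theta(p_j<u)\le u$, so $p$ is valid. If $\Pi_j$ is the posterior probability of $K_j$, then $E|\Pi_j-\Pi|=G(K_j\setminus K)\to0$. Thus (8) passes to the limit.

Formula (22) of the Appendix gives, for $t\ge0$,
$$|G\{0<\operatorname{dist}(\theta,K_j)\le t\}-S_jt|\le C\sqrt d\,t^2/(\tau^2\lambda_0).$$
Since $\operatorname{dist}(\cdot,K_j)\uparrow\operatorname{dist}(\cdot,K)$, the same inequality holds for $K$ with any limit point of the bounded sequence $S_j$. Hence $S$ exists and $S_j\to S$.

For $B=K$ or $B=K^c$, and any $\alpha'>\alpha$,
$$\limsup_jP(\theta\in B,\,p_j\le\alpha)\le P(\theta\in B,\,p\le\alpha)\le\liminf_jP(\theta\in B,\,p_j\le\alpha').$$
Letting $\alpha'\downarrow\alpha$ gives (9). Then (10) follows from (9) and the preceding paragraph, as in the last display of the Appendix. The proofs of the corollaries are unchanged. $\square$

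### 4.2. The remainder cannot be reduced

**Theorem 3.** *Let $d\ge2$, $2\le k\le\infty$, $G=N(0,\tau^2I_d)$ and $n\tau^2\ge C\Lambda$. There is a polyhedron with at most $k$ facets for which every valid p-value, even one that depends on $G$, satisfies*
$$E|p-\Pi|\ge\frac{c\Lambda}{n\tau^2\lambda_0}.$$

In view of (7), the bound (8) therefore has the best possible order whenever $\log2k\le\sqrt d$ or $n\tau^2\ge d$.

*Proof.* Rescale so that $\tau=1$ and the noise variance is $\sigma^2\le1/(C\Lambda)$. Call $\theta\in K$ a *corner point* if it lies within $\sigma/20$ of two defining hyperplanes $\langle a_i,x\rangle=b_i$ and $\langle a_j,x\rangle=b_j$ such that
$$\langle a_i,a_j\rangle\le1/2,\qquad \sigma\max(b_i,b_j)\le1/20.$$
Let $J$ be the set of corner points.

Put $\rho=1/(1+\sigma^2)$. Given $\theta$, a draw from the posterior has law $N(\rho\theta,\rho(1+\rho)\sigma^2I_d)$, and $E_\theta\Pi$ is the mass that this law gives to $K$. At a corner point, each of the two slacks $b_i-\rho\langle a_i,\theta\rangle$ is at most $\rho\sigma/10$, which is at most $0.071$ standard deviations. A bivariate normal orthant with correlation at most $1/2$ has probability at most $1/3$. Hence
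$$E_\theta\Pi\le1/3+2(0.071)\phi(0)<0.4.$$
Validity forces $E_\theta p\ge1/2$, and therefore

$$E|p-\Pi|\ge G(J)/10.\tag{12}$$

It remains to find $K$ with $G(J)G(K)\ge c\sigma^2\Lambda$. If $\Lambda$ is below any given absolute constant, $K=\{x_1\le0,\ x_2\le0\}$ will do. So assume that $\Lambda$, and hence $d$, is large.

Let $N=\lfloor e^\Lambda/2\rfloor\le k$, and define $a$ by $\bar\Phi(a)=1/N$. Then $\Lambda\le a^2\le2\Lambda\le2\sqrt d$, and we may assume $\sigma a\le1/40$. Take independent $w_1,\dots,w_N\sim N(0,I_d)$ and let
$$K=\{x:\langle w_i,x\rangle\le a\sqrt d\ \text{ for all } i\}.$$
Say that constraint $i$ is *tight* at $x$ if $0\le a\sqrt d-\langle w_i,x\rangle\le\sigma\sqrt d/40$. On the shell $\big||x|-\sqrt d\big|\le1$ we have $\big|a\sqrt d/|x|-a\big|\le4/a$. At a fixed point of the shell, a constraint is therefore violated or tight with probability at most $C/N$, and tight with probability at least $c\sigma a/N$.

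Draw $\theta$ and $\theta'$ independently from $G$, and fix a pair $i<j$. Consider the following requirements in turn, each given the earlier ones.

- The point $\theta$ lies in the shell, and both $i$ and $j$ are tight at $\theta$. This has probability at least $c(\sigma a/N)^2$.
- The norms of $w_i$ and $w_j$ lie in $[\sqrt d/2,2\sqrt d]$, and the cosine of their angle is at most $1/2$. This has probability at least $1/2$, since their components along $\theta$ are $O(d^{1/4})$ and the orthogonal components are independent standard normal vectors.
- The point $\theta'$ lies in the shell and satisfies constraints $i$ and $j$. This has probability at least $0.8-2\bar\Phi(a/2)\ge1/2$.
- Every other constraint holds at both points and is not tight at $\theta$. This has probability at least $(1-C/N)^N\ge c$.

Together they imply $\theta\in J$ and $\theta'\in K$, and the events for different pairs are disjoint. Summing over pairs shows that the mean of $G(J)G(K)$ over the $w_i$ is at least $c\sigma^2a^2$. Some realization attains this bound. $\square$

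### 4.3. Where the Bayesian and the frequentist part company

Let $G=N(0,I_d)$ from now on. A Bayesian can decide any null of moderate surface area in any dimension, because

$$E|\Pi-1_K(\theta)|\le2S/\sqrt n.\tag{13}$$

This is an inequality of Ledoux [15], and its proof is brief. The left side equals $P(1_K(\theta)\ne1_K(\theta'))$, where $\theta'$ is a posterior draw. The vectors $\theta$ and $\theta'$ are standard normal with correlation $\cos\vartheta=n/(n+1)$, so $\vartheta\le\sqrt{3/n}$. Differentiating along the rotation from $\theta$ to $\theta'$ gives $E|h(\theta)-h(\theta')|\le\vartheta\sqrt{2/\pi}\,E|\nabla h(\theta)|$ for Lipschitz $h$. Now take $h=(1-\operatorname{dist}(\cdot,K)/t)_+$ and let $t\downarrow0$.

A frequentist cannot always do the same. Let $n,d\to\infty$ with
$$\sqrt{d/2}\,/\,n\to\kappa\in[0,\infty].$$
Fix $u\in\mathbb R$ and put $\Delta=\Phi(u+\kappa)-\Phi(u)$. Call a sequence of closed convex nulls *decidable* if $G(K)\to\Phi(u)$ and $S=o(\sqrt n)$.

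**Theorem 4.** *(a) Every decidable sequence has valid p-values, constructed with knowledge of $G$, for which*
$$\limsup E|p-\Pi|\le\Delta/2,\qquad A_n\to0,\qquad\limsup\tilde A_n\le(1-\alpha)\Delta.$$

*(b) There is a decidable sequence with $S\le2$ for which all valid p-values satisfy $\liminf E|p-\Pi|\ge\Delta/2$, and all level $\alpha$ tests satisfy*
$$\liminf P(\theta\notin K,\ H_0\text{ is accepted})\ge(1-\alpha)\Delta.$$

*Proof.* We use repeatedly that $\sqrt2(|\theta|-\sqrt d)$ is asymptotically standard normal. Let $B(R)$ denote the centered closed ball of radius $R$.

(a) We split the sample, as in Moran [17]. Choose $n=n_1+n_2$ and $t_n>0$ with
$$n_2=o(n),\qquad \sqrt{n_2}\,t_n\to\infty,\qquad St_n\to0.$$
Let $m$ and $\Pi_1$ be the posterior mean and the posterior probability of $K$ given the first part. Let $\bar X_2$ be the mean of the second part. There are three cases.

1. If $\operatorname{dist}(m,K)>t_n$, let $y$ be the projection of $m$ on $K$, let $\nu=(m-y)/|m-y|$, and put $p=\bar\Phi(\sqrt{n_2}\langle\nu,\bar X_2-y\rangle)$.
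2. If $\operatorname{dist}(m,K)\le t_n$ and $\Pi_1\ge1/2$, put $p=1$.
3. Otherwise let $p$ be an independent uniform variable.

This p-value is valid conditionally on the first part. By sufficiency it can be generated from $X$ alone.

In case 1, given the first part, $\langle\nu,\theta-y\rangle$ is normal with mean above $t_n$ and variance $1/(n_1+1)$. So, apart from events of vanishing probability, $\theta\notin K$ and $p\to0$ in case 1. By (13) applied to the first part, and with the same proviso, $\theta\in K$ in case 2 and $\theta\notin K$ in case 3. In particular, case 2 has probability $\Phi(u)+o(1)$.

Log-concavity of $G$ gives $G(K+B(t_n))\le\lambda_0e^{St_n/\lambda_0}\to\Phi(u)$. The vector $m$ has law $N(0,\frac{n_1}{n_1+1}I_d)$. By the Neyman–Pearson lemma, a centered ball maximizes this law among sets of given $G$-measure. Hence
$$P\big(m\in K+B(t_n)\big)\le P\Big(|\theta|\le\big(\sqrt d+u/\sqrt2+o(1)\big)\sqrt{1+1/n_1}\Big)\to\Phi(u+\kappa).$$
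Thus case 3 has probability at most $\Delta+o(1)$. Together with (13), this proves (a).

(b) For $\kappa=0$ a half-space will do. Otherwise fix $0<\kappa'<\kappa$ and $\varepsilon>0$ with $\kappa'/\kappa<e^{-3\varepsilon}$. Put
$$R_0=\sqrt d+u/\sqrt2,\qquad R_1=R_0+\kappa'/\sqrt2,\qquad N=\lceil(1+n)^{d/2}e^{\varepsilon d}\rceil.$$
Let $G_1$ be $G$ conditioned on the shell $R_0<|\theta|\le R_1$. The probability of this shell tends to $\Delta'=\Phi(u+\kappa')-\Phi(u)>0$. Draw $\theta_1,\dots,\theta_N$ independently from $G_1$, and let $K'$ be the convex hull of these points and $B(R_0)$. We show that the points imitate the whole shell, although their hull contains almost none of it.

The first claim is the soft covering argument of information theory [20, 11]. Let $f_\theta$ be the density of $X$ given $\theta$, and let $f=\int f_\theta\,dG$ and $f_1=\int f_\theta\,dG_1$. Then
$$\log\frac{f_\theta(X)}{f(X)}=\frac d2\log(1+n)+\frac12\Big(\frac{|X|^2}{1+1/n}-n|X-\theta|^2\Big).$$
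The last term is $O_P(\sqrt d)$ under $G$, and hence also under $G_1$. So the event $f_\theta(X)>Ne^{-\varepsilon d/2}f(X)$ has probability $o(1)$ under $G_1$.

Remove this event from each $f_{\theta_i}$. The average of the truncated densities has variance at most $e^{-\varepsilon d/2}f(x)f_1(x)$ at each $x$. Therefore
$$E\int\Big|\frac1N\sum_if_{\theta_i}-f_1\Big|\le o(1)+e^{-\varepsilon d/4}\int\sqrt{ff_1}\to0.$$

For the second claim, let $\gamma$ be the fraction of unit vectors $e$ with $\max_i\langle e,\theta_i\rangle>R_0$. For $t\in[0,1]$, the spherical cap $\{e_1>t\}$ has normalized area at most $(1-t^2)^{(d-1)/2}$. Also $\limsup\,(1+n)(1-R_0^2/R_1^2)\le\kappa'/\kappa$. Since $n=O(\sqrt d)$, for large $n$ we get
$$E\gamma\le N(1-R_0^2/R_1^2)^{(d-1)/2}\le2\sqrt{1+n}\;e^{\varepsilon d-3\varepsilon(d-1)/2}\to0.$$

Fix realizations for which both $\gamma$ and the $L^1$ distance tend to zero. Outside the exceptional directions, $\operatorname{dist}(\theta,K')=(|\theta|-R_0)_+$. The density of $|\theta|$ is at most 1, so
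$$G\big((K'+B(t))\setminus B(R_0)\big)\le\gamma+t.$$
The increasing function $t\mapsto G(K'+B(t))$ therefore has derivative at most 2 at some $t\in(0,\gamma+1/d)$. For this $t$ let $K=K'+B(t)$. Then $S\le2$, $G(K)\to\Phi(u)$ and $G_1(K)\to0$.

All the $\theta_i$ belong to $K$. When $\theta\sim G_1$, the first claim therefore shows that a valid p-value has mean at least $1/2-o(1)$, and that a level $\alpha$ test accepts with probability at least $1-\alpha-o(1)$. On the other hand, $\Pi\to0$ in probability under $G_1$, by (13). This proves (b) with $\Delta'$ in place of $\Delta$. The $o(1)$ terms do not depend on the p-value or the test, so we may let $\kappa'\uparrow\kappa$ sufficiently slowly. $\square$

If $d=o(n^2)$, Ball's bound gives $S=o(\sqrt n)$ for every convex set. So Theorems 2 and 4 locate the boundary exactly. *For the standard normal prior and $n\to\infty$, valid p-values with $E|p-\Pi|\to0$ exist for every sequence of convex nulls with $1/4\le G(K)\le3/4$ if and only if $d=o(n^2)$.*

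When $d/n^2\to\infty$, the nulls of part (b) are decided correctly by a Bayesian with probability tending to one. Yet no level $\alpha$ test has limiting average power above $\alpha$ against them.

## Appendix: Detailed expansions for a polyhedral null

We prove Theorem 1. Let $f$ be the marginal density of $X$, and let $Z$ be a standard normal variable independent of everything else. Put
$$q=\bar\Phi(D/\sigma),\qquad L=\frac\Lambda{\tau^2\lambda_0}.$$
Note that $q\le p$ and $L\sigma^2\le2\eta_n$. We compare both $p$ and $\Pi$ with $q$, in five steps.

1. Bound some boundary integrals and tail probabilities under the standard normal law.
2. Expand the distribution of $D$ near zero.
3. Show that $p$ and $\Pi$ are both negligible when $r\ge2$.
4. Show that neither exceeds $q$ by much when $r=1$.
5. Collect the terms.

**Step 1.** In this step $X\sim N(0,I_d)$, with density $\phi_d$, and $K$ is any polyhedron with nonempty interior and at most $k$ facets. Put
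$$b=\langle y,\nu\rangle,\qquad U=\langle X,\nu\rangle=b+D,\qquad\omega=1+b_+/\sqrt r.$$
Conditioning on the *ray* means conditioning on $X\notin K$ and on $(y,\nu)$. Given the ray, $D$ has density proportional to $t^{r-1}e^{-bt-t^2/2}$ on $(0,\infty)$, and

$$E[D(b+D)\mid\text{ray}]=r,\qquad E[U_-\mid\text{ray}]\le1,\qquad P(D\le t\mid\text{ray})\le(e\omega t/\sqrt r)^r.\tag{14}$$

The first relation is an integration by parts. The second holds because the density of $U$ is $\phi$ times a nondecreasing function, so that $U$ is stochastically larger than $Z$. For the third, let $t_0=\sqrt r/\omega$, and note that only $t\le t_0$ needs proof. Stretching $(0,t)$ to $(0,t_0)$ shows that the probability is at most $(t/t_0)^r\exp(b_+t_0+t_0^2/2)$, and $b_+t_0+t_0^2/2\le r$.

**Lemma 1.** *We have*

$$\int_{\partial K}\phi_d\le C\sqrt\Lambda,\qquad\int_{\partial K}|b|\,\phi_d\le C\Lambda,\tag{15}$$

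*and, for every $u>0$,*

$$P(X\notin K,\ \omega>1/u)\le Cu^2\min\{\log2k,\ \sqrt d\log(2+du^2)\}.\tag{16}$$

*Proof.* Outside $K$, the vector $\nu$ lies in an $r$-dimensional space spanned by $r$ of the $a_j$, and $b_+$ is at most the length of the projection of $X$ on that space. There are at most $k^r$ such spaces, and $P(\chi_r^2>rx)\le(\sqrt2e^{-x/4})^r$. Summing over $r$ and integrating over $x$ gives

$$E[\omega^2;\,X\notin K]\le C\log2k.\tag{17}$$

The outer ray at a facet point $y$ carries mass $R(b)\phi_d(y)\,dy$, where $R(b)=\int_0^\infty e^{-bt-t^2/2}dt$. In particular $\int_{\partial K}R\,\phi_d\le1$. We have $R\ge1/(1+b)$ for $b\ge0$ and $R\ge1+|b|$ for $b<0$. On facets it follows that
$$1/\omega\le R,\qquad 1+|b|\le\omega^2R,\qquad 1+|b|\le5R+2b.$$

Let $I=\int_{\partial K}(1+|b|)\phi_d$. The second inequality and (17) give $I\le C\log2k$. The third inequality and the divergence theorem give
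$$I\le5+2\int_K(d-|x|^2)\phi_d\le5+2\sqrt{2d}.$$
The first inequality and Cauchy–Schwarz give $(\int_{\partial K}\phi_d)^2\le I$. This proves (15).

The bound with $\log2k$ in (16) follows from (17). For the other bound we may assume $u\le1/2$, so that $\omega>1/u$ implies $b>\sqrt r/(2u)$. Since $|X|\ge b$, those among these rays that have $b>2\sqrt d$ carry probability at most
$$4u^2E[|X|^2;\,|X|^2>4d]\le4u^2\cdot\frac4{9d}E(|X|^2-d)^2\le4u^2.$$

Let $\mathcal B$ be the set of rays with $\sqrt r/(2u)<b\le2\sqrt d$. It is empty unless $1/u<4\sqrt d$, which we now assume. On such a ray, (14) gives $E[D\mid\text{ray}]\le r/b<4u^2b$. So with conditional probability at least $1/2$ we have
$$D<8u^2b\le t_1:=16u^2\sqrt d,$$
and then also $D+u\le10u^2b\le10u^2U$. Hence
$$P(\mathcal B)\le20u^2\,E\Big[\frac{U_+}{D+u};\ 0<D<t_1\Big].$$

The corresponding expectation with $U_-$ is at most $1/u<4\sqrt d$, by (14). With $U$ itself it equals $E\langle X,\nabla\psi(X)\rangle$, where $\psi=\log\{1+\min(D_+,t_1)/u\}$. Gaussian integration by parts gives
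$$E\langle X,\nabla\psi(X)\rangle=E[(|X|^2-d)\psi(X)]\le\sqrt{2d}\,\log(1+16u\sqrt d).$$
Since $U_+=U+U_-$, (16) follows. $\square$

**Step 2.** Return to a regular prior. For real $t$ let
$$K^t=\{x:\langle a_j,x\rangle\le b_j+t\text{ for all }j\}.$$
Then $\{D\le t\}\subset K^t$, with equality for $t\le0$. Let $h$ stand for either $g$ or $f$, and put
$$F_h(t)=\int_{\{D\le t\}}h,\qquad S_h=\int_{\partial K}h.$$
Integrals in $dy$ are taken over the facets of $K$.

By (P1), $h$ is a mixture of normal densities $h_v$ with covariance $vI_d$, where $v\ge T^2$. By (15) and rescaling, whenever $K^t$ has interior,
$$\int_{\partial K^t}h_v\le C\sqrt{\Lambda/v},\qquad\int_{\partial K^t}|\partial_\nu h_v|\le C\Lambda/v.$$
We draw three consequences, proving each for one component and then averaging. First, by the coarea formula,

$$S_h\le C\sqrt\Lambda/\tau,\qquad|G(K^t)-\lambda_0|\le C\sqrt\Lambda\,|t|/\tau.\tag{18}$$

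Next, the map $y\mapsto y+u\nu$ translates the part $\{\ell>-u\}$ of each facet into the facet of $K^u$ with the same normal. Integrating over $u$ between 0 and $t$ gives

$$\int_{\{\ell>-t\}}|h(y+t\nu)-h(y)|\,dy\le CL|t|.\tag{19}$$

Finally, the heat equation gives $\frac d{dv}\int_{K^t}h_v=\frac12\int_{\partial K^t}\partial_\nu h_v$. Integrating from $T^2$ to $T^2+\sigma^2$ gives

$$|P(X\in K^t)-G(K^t)|\le CL\sigma^2.\tag{20}$$

On $\{r=1\}$, the density of $D$ at $t$ under $h$ is $\int_{\{\ell>-t\}}h(y+t\nu)\,dy$. By (19), this is at least $S_h-CLt$ for $t>0$ and at most $S_h+CL|t|$ for $t<0$. Points with $r\ge2$ lie outside $K$, up to a null set. Thus, for all real $t$,

$$F_h(t)\ge F_h(0)+S_ht-CLt^2.\tag{21}$$

Since $\ell>0$, (19) also shows that the left derivative of $G(K^t)$ at zero is $S_g$.

The matching upper bound is the only place where (P2) is used. By Borell's theorem [6], convexity of $g^{-1/(d+1)}$ implies
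$$\frac1{G(wB_0+(1-w)B_1)}\le\frac w{G(B_0)}+\frac{1-w}{G(B_1)}$$
for convex sets $B_0,B_1$ and $0<w<1$. So $1/G(K^t)$ is convex in $t$, and it lies above the line $1/\lambda_0-S_gt/\lambda_0^2$. Rearranging and using (18),
$$G(K^t)\le\lambda_0+S_gt+\frac{S_gt}{\lambda_0}\{G(K^t)-\lambda_0\}\le\lambda_0+S_gt+CLt^2.$$
This remains true when $G(K^t)=0$.

The right side bounds $F_g(t)$ from above. By (20), it also bounds $F_f(t)$ after adding $CL\sigma^2$, and $|F_f(0)-\lambda_0|\le CL\sigma^2$. Comparison with (21) at $t=\pm\sigma$ gives $|S_f-S_g|\le CL\sigma$. We conclude that $S=S_g$ and that, for all real $t$,

$$|F_g(t)-\lambda_0-St|\le CLt^2,\qquad|F_f(t)-\lambda_0-St|\le CL(t^2+\sigma^2).\tag{22}$$

These expansions leave little mass for corners or for short inner rays. For $u>0$ let
$$W(u)=\int_{\{\ell\le u\}}f(y)\,dy,\qquad N(u)=P(r=1,\ \ell\le u,\ D\le u).$$
We claim that

$$P(r\ge2,\ D\le u)\le CL(u^2+\sigma^2),\qquad W(u)\le CL(u+\sigma),\qquad N(u)\le CL(u^2+\sigma^2).\tag{23}$$

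By (19), the first probability is at most $F_f(u)-F_f(0)-S_fu+CLu^2$, and (22) applies. Again by (19),
$$F_f(-u)-F_f(-2u)\le u\{S_f-W(u)\}+CLu^2.$$
With (22), this gives the bound on $W(u)$ for $u\ge\sigma$, and monotonicity gives it for $u<\sigma$. Lastly, $|D|\le u$ on the event that defines $N(u)$, so (19) gives $N(u)\le2uW(u)+CLu^2$.

**Step 3.** Condition on $(M,T)$, and let $\Pi^*=P(\theta\in K\mid X,M,T)$, so that $\Pi=E[\Pi^*\mid X]$. The similarity $x\mapsto(x-M)/\sqrt{T^2+\sigma^2}$ makes $X$ standard normal and replaces $\sigma$ by
$$s=\sigma/\sqrt{T^2+\sigma^2}\le\sigma/T.$$
It does not change $r$, $p$, $q$ or $\Pi^*$. In these coordinates the posterior is $N((1-s^2)X,s_1^2I_d)$, where $s_1=s\sqrt{1-s^2}$. Since $K$ lies in the half-space $\{\langle\cdot,\nu\rangle\le b\}$,

$$\Pi^*\le P(D\le s_1Z+s^2U\mid X).\tag{24}$$

Consider a ray with $r\ge2$ and $\omega s\le1/10$. Put $\zeta=\min(1,s/D)^3$, which is $\min(1,\sigma/D)^3$ in the original coordinates.

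If $b\le0$, then $\omega=1$. If $b>0$, then (14) gives $E[D\mid\text{ray}]\le\min(r/b,\sqrt r)\le2\sqrt r/\omega$, so $D\le4\sqrt r/\omega$ with conditional probability at least $1/2$. In both cases

$$(\omega s/\sqrt r)^3\le s^3+128\,E[\zeta\mid\text{ray}].\tag{25}$$

If $r=2$, then $p=e^{-D^2/(2s^2)}\le C\zeta$. If $r\ge3$, let $\chi_r^2$ be an independent chi-squared variable. From (14) and $E\chi_r^r\le(3r)^{r/2}$ we get
$$E[p\mid\text{ray}]=P(D<s\chi_r\mid\text{ray})\le(5\omega s)^r\le C(\omega s/\sqrt r)^3.$$

The event in (24) implies that $D\le4s|Z|$ or $D\le4s^2b_+$. Given $X$, the first alternative has probability at most $C\zeta$. Given the ray, the second has probability at most $(4e\omega^2s^2)^r\le C(\omega s/\sqrt r)^3$, by (14). Combining these bounds with (25),
$$E[p+\Pi^*\mid\text{ray}]\le Cs^3+CE[\zeta\mid\text{ray}].$$

On the rays with $\omega s>1/10$, use $p+\Pi^*\le2$ and apply (16) with $u=10s$. Averaging over $(M,T)$ and then using (23), we obtain

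$$E[p+\Pi;\,r\ge2]\le C\eta_n+C\int_\sigma^\infty\frac{\sigma^3}{t^4}\,P(r\ge2,\ D\le t)\,dt\le C\eta_n.\tag{26}$$

**Step 4.** When $r=1$ we have $p-q\le2\bar\Phi(D/\sigma)\bar\Phi(\ell/\sigma)$. Let $Z'$ be an independent copy of $Z$. By (23),

$$E[p-q;\,r=1]\le2\,E\,N\big(\sigma\max(|Z|,|Z'|)\big)\le CL\sigma^2.\tag{27}$$

For the posterior probability, work again in the coordinates of Step 3. The components with $s^2>1/2$ have total weight at most $2\sigma^2/\tau^2$, so assume $s^2\le1/2$. Then $|\bar\Phi(D/s_1)-q|\le Cs^2$, and (24) gives
$$(\Pi^*-q)_+\le Cs^2+P(s_1Z<D\le s_1Z+s^2U\mid X).$$
We therefore bound $P(r=1,\ v<D\le v+s^2U)$ for a fixed real $v$.

On the normal line through $y$, the condition $v<t\le v+s^2(b+t)$ is impossible unless $b+v>0$. In that case it defines an interval of length at most $2s^2(b+v)$, on which $\phi_d(y+t\nu)\le\phi_d(y+v\nu)$. By (15) applied to $K^v$, the lines with $\ell>-v$ therefore contribute at most
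$$2s^2\int_{\{\ell>-v\}}|b+v|\,\phi_d(y+v\nu)\,dy\le C\Lambda s^2.$$

This covers all lines if $v\ge0$. If $v<0$, a point of the event on one of the remaining lines has either $D\le0$ or $0<D\le s^2U$. The second possibility is covered by the case $v=0$. Hence, for every $v$,
$$P(r=1,\ v<D\le v+s^2U)\le C\Lambda s^2+P(r=1,\ \ell\le|v|,\ D\le0).$$

Now put $v=s_1Z$, use $s_1\le s$, and average over $(M,T)$. Jensen's inequality and (23) give

$$E[(\Pi-q)_+;\,r=1]\le CL\sigma^2+E\,N(\sigma|Z|)\le CL\sigma^2.\tag{28}$$

**Step 5.** By (26)–(28), both $E|p-q|$ and $E(\Pi-q)_+$ are at most $C\eta_n$. No pointwise lower bound on $\Pi$ is needed, because $E\Pi=\lambda_0$, while (22) gives
$$Eq=EF_f(\sigma Z)=\lambda_0+O(L\sigma^2).$$
Thus $E|q-\Pi|=2E(\Pi-q)_++E(q-\Pi)\le C\eta_n$, and (8) follows.

Next we show that $P(q\le\alpha<p)\le C_\alpha\eta_n$. On $\{r\ge2\}$ this follows from (26) and Markov's inequality. On $\{r=1\}$ the event says that
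$$\alpha\Phi(\ell/\sigma)<\bar\Phi(D/\sigma)\le\alpha.$$
It confines $D/\sigma$ to a subinterval of $[z_\alpha,z_{\alpha/2}]$ of length at most $C_\alpha\bar\Phi(\ell/\sigma)$. By (19) and (23), its probability is at most
$$C_\alpha\sigma\,E\,W(\sigma|Z|)+C_\alpha L\sigma^2\le C_\alpha L\sigma^2.$$

In $A_n=E[\Pi;\,p\le\alpha]$ and $\tilde A_n=E[1-\Pi;\,p>\alpha]$, we may therefore replace both $\Pi$ and $p$ by $q$ at a cost of $C_\alpha\eta_n$. By (22), with constants depending only on $\alpha$,
$$E[q;\,q\le\alpha]=P(\sigma z_\alpha\le D<\sigma Z)=\sigma S\,E(Z-z_\alpha)_++O(L\sigma^2),$$
$$E[1-q;\,q>\alpha]=P(\sigma Z\le D<\sigma z_\alpha)=\sigma S\,E(z_\alpha-Z)_++O(L\sigma^2).$$
The two expectations on the right are $\phi(z_\alpha)-\alpha z_\alpha$ and $\phi(z_\alpha)+(1-\alpha)z_\alpha$. This proves (9).

Finally, (22) gives
$$\int_{K^c}(1-\beta^*)\,dG=E\,F_g\big(\sigma(z_\alpha-Z)_+\big)-\lambda_0=\sigma S\,E(z_\alpha-Z)_++O(L\sigma^2).$$
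Subtracting this from $\tilde A_n=\int_{K^c}(1-\beta)\,dG$ gives (10). $\square$
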